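\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Approximation of Functions over Manifolds under Noise of Fixed Size:\\ An Outermost-Sample Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of a $C^k$ function over an unknown $d$-dimensional submanifold of $\RR^n$, when the locations and the values both carry bounded noise that does not decay with the sample size $N$. The noise fills its range, but its law is unknown, and it may be biased and depend on the location. Over a flat torus such data do not determine the function. We prove that in positive codimension they do, for every noise level below the reach, and we find the exact approximation order. For $d\ge2$ the minimax uniform error is, up to a logarithm, $N^{-2k/((d+3)k+2d+2)}$ for noisy values and $N^{-2k/((d+1)(k+2))}$ for clean values. These rates are dictated by the saddle points of the function. We determine the order for curves as well. If the noise in the values is only assumed to be centered, and the manifold is smooth enough, the minimax rate is $(\log N/N)^{k/((d+4)k+d)}$. It is attained by a local least-squares fit to the samples that lie farthest from the manifold.
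\end{abstract}

\noindent\textbf{keywords:} Regression over manifolds, Errors in variables, Moving Least-Squares, Optimal recovery, Minimax rates

\section{Introduction}
When a function is sampled over a high dimensional domain, the location of a sample is often measured no better than its value. A natural model places the true sites $x_i$ on an unknown $d$-dimensional manifold $\MM\subset\RR^n$ and records
\begin{equation}\label{eq:model}
r_i=x_i+v_i,\qquad Y_i=\psi(x_i)+\delta_i,\qquad |v_i|\le\sigma,\quad|\delta_i|\le\sigma_\psi .
\end{equation}
Sober, Aizenbud and Levin \cite{SAL} designed a Moving Least-Squares (MLS) approximant of $\psi$ for this model. They proved that on clean samples with fill distance $h$, local polynomials of degree $m$ give an error of $\OO(h^{m+1})$, and they noted that their analysis extends if $\sigma$ decays with the sample size. We ask whether this decay is needed, and what approximation order is possible without it. The obstacle is the tangential part of $v_i$, which attaches the value $Y_i$ to a wrong point of $\MM$. Projection onto $\MM$ does not correct it, and when its law is unknown and varies with the site, neither does averaging.

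Local polynomial regression over manifolds is well understood when the sites are exact \cite{BL,CW}. The method of \cite{FL} accepts noise in both variables, but its approximation order is again established for clean samples. Wu and Maggioni \cite{WM} obtain the $d$-dimensional regression rate for locations that fill a tube of fixed radius. In their model the mean value depends on the point of $\MM$ nearest to $r_i$, which in the terms of \eqref{eq:model} means that $v_i$ has no tangential part. The manifold itself is known to be recoverable under several kinds of non-decaying noise \cite{GPVWa,GPVWb,AS,FILN}. However, even exact knowledge of $\MM$ leaves the tangential error in place.

In the statistical literature, \eqref{eq:model} is an errors-in-variables model. The classical solution is deconvolution, which uses the law of the noise \cite{FT}. This knowledge can be dropped if the noise is independent of the signal and consists of two independent blocks \cite{GLL}. The support of the signal, which here is the graph of $\psi$, is then estimated at a logarithmic rate \cite{CGL}. These results allow unbounded noise, but they rest on independence, which we do not assume.

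In this work we rely on a geometric fact instead. If $r_i$ is at distance at least $\sigma-t$ from $\MM$, then $x_i$ is within $\OO(\sqrt t)$ of the projection of $r_i$ onto $\MM$. Hence the samples that look noisiest are those whose sites are known best. Such samples exist only when $d<n$. The idea of reading a curve off the boundary of its noise tube appears in \cite{GPVWa}. The principle that tight noise bounds shrink the set of consistent models is familiar from set-membership identification \cite{BCT}.

Our main result is that $\psi$ can be recovered at a polynomial rate for every $\sigma$ below the reach of $\MM$, with an exponent that we determine and that does not depend on $n$. To our knowledge, even consistency was not known in this setting. Theorem \ref{thm:main} gives the approximation order under a deterministic condition saying that the noise fills its range. Theorem \ref{thm:lower} shows that this order is exact for every $d$ and every smoothness $k=m+1\ge2$, even if $\MM$ is known. For $d\ge2$ the lower bound holds near every function with a saddle point, whereas at non-critical points the error is of smaller order. For centered noise in the values, Theorems \ref{thm:mls} and \ref{thm:lowerc} show that a least-squares fit to the outermost samples is minimax optimal if $d\le2k$ or $\MM\in C^{2k}$. Our results concern accuracy only. The approximants involve a non-convex fitting step for which we claim no efficient algorithm, and the constants depend on $n$.

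Section \ref{sec:prelim} collects the tools that we need. In Section \ref{sec:main} we construct the approximants and bound their errors, and in Section \ref{sec:examples} we give the examples that show these bounds to be sharp.

\section{Preliminaries -- charts, polynomials and nets}\label{sec:prelim}
We fix integers $1\le d<n$ and $k=m+1\ge2$, and numbers $0<\sigma<\tau$, $\sigma_\psi\ge0$, $\tau_0,L>0$ and $0<a\le\frac12$. The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line. We write $B_t(b)$ for a closed ball and $B_t=B_t(0)$. The nearest-point projection onto $\MM$ is $P_\MM$, and the orthogonal projection onto $T_x\MM$ is $\Pi_x$.

\subsection{Manifolds of Positive Reach}
\begin{definition}
The class $\mathfrak M_k$ consists of the closed $d$-dimensional $C^k$ submanifolds $\MM\subset\RR^n$ with reach at least $\tau$ and volume at most $L$ that have the following property. For each $p\in\MM$ there is a map $\varphi_p:B_{\tau_0}\subset T_p\MM\to(T_p\MM)^\perp$ with $\|\varphi_p\|_{C^k}\le L$, such that $\Phi_p(u)=p+u+\varphi_p(u)$ satisfies
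\[
\MM\cap B_{\tau_0}(p)\subset\Phi_p(B_{\tau_0})\subset\MM .
\]
A pair $(\MM,\psi)$ is \textbf{admissible} if $\MM\in\mathfrak M_k$ and $\|\psi\|_k:=\sup_p\|\psi\circ\Phi_p\|_{C^k}\le L$.
\end{definition}

By \cite[Theorem 4.18]{Fed}, we have $|(I-\Pi_x)(y-x)|\le|y-x|^2/(2\tau)$ for all $x,y\in\MM$. Expanding the square, we get for every $v\in\RR^n$
\begin{equation}\label{eq:fed}
|x+v-y|^2\ \ge\ |v|^2-2\ip{\Pi_xv}{y-x}+\Big(1-\frac{|v|}{\tau}\Big)|y-x|^2 .
\end{equation}
In particular, $\dist(x+v,\MM)=|v|$ if $v$ is normal at $x$ and $|v|\le\tau$. We put $\gamma=(1-\sigma/\tau)/8$, so that the last coefficient in \eqref{eq:fed} is at least $4\gamma$ whenever $|v|\le(\sigma+\tau)/2$.

\begin{Lemma}[Common chart]\label{lem:chart}
There is a constant $\rho_0>0$ such that the following holds for all small $\zeta$. Let $\MM_0,\MM_1\in\mathfrak M_k$, let every point of $\MM_0$ be within $\zeta$ of $\MM_1$, and let $p_0\in\MM_0$, $p_1\in\MM_1$ satisfy $|p_0-p_1|\le\zeta$. Then $\|\Pi_{p_0}-\Pi_{p_1}\|\le C\sqrt\zeta$. In orthonormal coordinates with $p_1=0$ and $T_{p_1}\MM_1=\RR^d\times\{0\}$, there are maps $\Phi_j(u)=(u,\varphi_j(u))$ on $B_{\rho_0}\subset\RR^d$, $j=0,1$, such that
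\[
\MM_j\cap B_{\rho_0}\subset\Phi_j(B_{\rho_0})\subset\MM_j,\quad \|\varphi_j\|_{C^k}\le C,\quad|\varphi_j(0)|\le C\zeta,\quad|D\varphi_j(0)|\le C\sqrt\zeta .
\]
Moreover, $\|\psi\circ\Phi_j\|_{C^k}\le C\|\psi\|_k$ for every $\psi\in C^k(\MM_j)$.
\end{Lemma}
\begin{proof}
For a unit vector $\xi\in T_{p_0}\MM_0$ we have $\Phi_{p_0}(\sqrt\zeta\,\xi)=p_1+\sqrt\zeta\,\xi+\OO(\zeta)$. This point is within $\zeta$ of a point of $\MM_1\cap B_{C\sqrt\zeta}(p_1)$, and hence within $C\zeta$ of $p_1+T_{p_1}\MM_1$. Thus $\dist(\xi,T_{p_1}\MM_1)\le C\sqrt\zeta$, which proves the first claim. It follows that on a ball of small fixed radius, the derivative of $u\mapsto\Pi_{p_1}(\Phi_{p_0}(u)-p_1)$ is within $1/4$ of a fixed linear isometry. By the Inverse Function Theorem, this map has an inverse with bounded $C^k$ norm on the ball of half that radius. We let $\Phi_0$ be the composition of $\Phi_{p_0}$ with this inverse, and $\Phi_1=\Phi_{p_1}$.
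\end{proof}

\subsection{Local Polynomial Estimates}
The following estimates are standard in scattered data approximation (cf.\ \cite{Wen}).
\begin{Lemma}\label{lem:poly}
There is a constant $0<\vartheta<1/4$ such that every scalar or $\RR^n$-valued $C^k$ function $f$ on $B_H\subset\RR^d$ with $|D^kf|\le\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] If every ball of radius $\vartheta H$ in $B_H$ contains a point where $|f|\le E$, then $\sup_{B_H}|f|\le C(E+\Lambda H^k)$.
\item[(b)] $H^j\sup_{B_H}|D^jf|\le C\big(H^i\sup_{B_{H/4}}|D^if|+\Lambda H^k\big)$ for $0\le i\le j\le k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The Taylor polynomial $T$ of degree $k-1$ at $0$ satisfies $|D^j(f-T)|\le C\Lambda H^{k-j}$. So (b) follows from the equivalence of norms on polynomials, after scaling. For the same reason $\sup|DT|\le C\sup|T|/H$. In (a) this gives $\sup|T|\le E+C\Lambda H^k+C\vartheta\sup|T|$, and we take $C\vartheta\le1/2$.
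\end{proof}

\subsection{Nets}
A \emph{test set} is a subset of $\RR^{2n+1}$ defined by a Boolean combination of at most $D_0$ polynomial inequalities of degree at most $D_0$. Here $D_0=D_0(n,k)$ is fixed, and is large enough for products of balls and the sets \eqref{eq:E} below to be test sets. The test sets form a class of finite VC dimension \cite[Chapter 10]{Mat}. For this class, the $\eps$-net theorem \cite{HW,BEHW} reads as follows.
\begin{Theorem}\label{thm:net}
Let $Q$ be a probability measure on $\RR^{2n+1}$ and let $N\ge2$. With probability at least $1-N^{-2}$, a set of $N$ independent draws from $Q$ meets every test set $E$ with $Q(E)\ge C\log N/N$.
\end{Theorem}

\section{Extending The Function Approximation to Noise of Fixed Size}\label{sec:main}
A fill distance controls where the sites lie. We need a similar control over the sites and the noise together. Let $U$ be the uniform probability measure on
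\[
\Omega_\MM=\MM\times B_\sigma\times[-\sigma_\psi,\sigma_\psi]\subset\RR^{2n+1},
\]
where the last factor is a single point if $\sigma_\psi=0$.

\begin{definition}
A finite subset of $\Omega_\MM$ is \textbf{$\eps$-filling} if it meets every test set $E$ with $U(E)\ge\eps$. An admissible pair $(\MM,\psi)$ \textbf{fits} the data $\{(r_i,Y_i)\}_{i=1}^N$ if \eqref{eq:model} holds for some triples $(x_i,v_i,\delta_i)\in\Omega_\MM$. It \textbf{fits tightly} if these triples can be chosen to form an $\eps$-filling set.
\end{definition}

\subsubsection*{Fixed Noise Sampling Assumptions}
\begin{enumerate}
\item $(\MM,\psi)$ is an unknown admissible pair.
\item The unknown triples $(x_i,v_i,\delta_i)$ form an $\eps$-filling subset of $\Omega_\MM$.
\item We are given the data \eqref{eq:model}, the number $\eps$ and the parameters of Section \ref{sec:prelim}.
\end{enumerate}

\begin{remark}\label{rem:random}
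Suppose that the triples are drawn independently from an unknown law $Q\ge aU$ on $\Omega_\MM$. By Theorem \ref{thm:net}, they are $\eps$-filling with $\eps=C\log N/N$, with probability at least $1-N^{-2}$. The three components of a triple may be dependent, and the noise may be biased. Adding arbitrary triples of $\Omega_\MM$ preserves the filling property.
\end{remark}

\subsection{Constructing The Approximant}
We choose any admissible pair $(\hM,\widehat\psi)$ that fits the data. If $d=1$ and $k\ge3$, we require that it fit tightly. Such a pair exists, since the true one qualifies. The approximant is
\[
\widetilde\psi=\widehat\psi\circ P_{\hM}.
\]
Like the approximant of \cite{SAL}, it is defined on a neighborhood of the manifold. To state its order, let $\alpha=1$ if $\sigma_\psi>0$ and $\alpha=0$ if $\sigma_\psi=0$, and put
\[
\nu_0=\alpha k+\frac{(d+1)(k+2)}2,\qquad
\nu=\begin{cases}\nu_0-1=\alpha k+k+1&\text{if }d=1\text{ and }k\ge3,\\ \nu_0&\text{otherwise.}\end{cases}
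\]

\begin{Theorem}[Approximation order for noise of fixed size]\label{thm:main}
Let the Fixed Noise Sampling Assumptions hold with $\eps$ small enough. Then, for every choice of $(\hM,\widehat\psi)$ as above,
\[
\|\widetilde\psi-\psi\|_{\MM,\infty}:=\sup_{p\in\MM}|\widetilde\psi(p)-\psi(p)|\le C\eps^{k/\nu}.
\]
In particular, for $N$ independent draws from any $Q\ge aU$, the error is at most $C(\log N/N)^{k/\nu}$ with probability at least $1-N^{-2}$.
\end{Theorem}

Thus the clean-sample order $\OO(h^{m+1})$ survives, with the effective fill distance $h=\eps^{1/\nu}$. The proof has four steps.
\begin{enumerate}
\item We show that the two manifolds are close enough to share a chart (Lemma \ref{lem:rough}).
\item We find a nearly extreme sample with a prescribed tangential displacement, and derive two inequalities from the fact that the chosen pair fits it (Lemma \ref{lem:witness}).
\item We direct this displacement against the gradient of $\widehat\psi$, so that moving the site can hardly raise the value. This bounds $\psi-\widehat\psi$ at some point of every ball of radius $h$ (Lemmas \ref{lem:ball} and \ref{lem:curve}).
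\item We pass from these points to all points by Lemma \ref{lem:poly}.
\end{enumerate}
In the lemmas, $(\MM_0,\psi_0)$ fits the data tightly and $(\MM_1,\psi_1)$ fits them. For later use, we allow the second pair location errors up to $\sigma+\eps$.

\begin{Lemma}\label{lem:rough}
Every point of $\MM_0$ is within $\zeta=C\eps^{1/(d+n)}$ of $\MM_1$.
\end{Lemma}
\begin{proof}
For $x\in\MM_0$, $|v|\le\sigma$ and small $s$, the test set $B_s(x)\times B_s(v)\times\RR$ has measure at least $cs^{d+n}$. So $x+v$ is within $C\eps^{1/(d+n)}$ of some $r_i$, and therefore
\[
\dist(x+v,\MM_1)\le\sigma+\zeta<\tau .
\]
Suppose that $t=\dist(x,\MM_1)>0$. Taking $v=0$ shows that $t<\tau$. Now take $v$ in the direction of $x-P_{\MM_1}(x)$, with $|v|=\min(\sigma,\tau-t)$. By \eqref{eq:fed}, $\dist(x+v,\MM_1)=\min(t+\sigma,\tau)$. Hence $t\le\zeta$.
\end{proof}

We now fix $p\in\MM_0$ and apply Lemma \ref{lem:chart} with $p_0=p$ and $p_1=P_{\MM_1}(p)$. We write
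\[
g_j=\psi_j\circ\Phi_j,\qquad f=g_0-g_1,\qquad\Delta=\Phi_0-\Phi_1 .
\]
Since $p-p_1$ is normal to $\MM_1$, we have $p=\Phi_0(0)$. Therefore
\begin{equation}\label{eq:center}
f(0)=\psi_0(p)-\psi_1(P_{\MM_1}(p)),\qquad|\Delta(0)|=\dist(p,\MM_1).
\end{equation}
Let $\rho_1$ be a small constant, chosen in the next proof, and let $\eps$ be so small that $\zeta\le\rho_1^2$. Given a ball $B_t(b)\subset B_{\rho_1}$, a polynomial map $q:\RR^d\to\RR^d$ of degree at most $k-2$, and $s\ge0$, we define
\begin{equation}\label{eq:W}
W=\big\{(u,w)\in B_t(b)\times\RR^d:\ |w+\mu q(u)|\le s\text{ for some }\mu\in[1,2]\big\}.
\end{equation}

\begin{Lemma}[An extreme sample]\label{lem:witness}
Suppose that $|w|\le\rho_1$ on $W$, that $t^k\le e\le\rho_1$ and $0<\eta\le\rho_1$, and that $\vol(W)\,e\,\eta^\alpha\ge C\eps$. Then there are $(u,w)\in W$ and $z\in\RR^d$ with $u+z\in B_{\rho_0}$, such that
\begin{align}
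\gamma|z|^2-2\ip wz+\tfrac\sigma2|\Delta(u)|&\le Ce,\label{eq:wit1}\\
g_0(u)&\le g_1(u+z)+\eta.\label{eq:wit2}
\end{align}
In particular, $|z|\le C(|w|+\sqrt e)$.
\end{Lemma}
\begin{proof}
Let $\bar\Phi_1$ and $\bar\Delta$ be the Taylor polynomials of degree $k-1$ of $\Phi_1$ and $\Delta$ at $b$. For a triple $(x,v,\delta)$, let $u$ consist of the first $d$ coordinates of $x$, and put $w=D\bar\Phi_1(u)^T(v+\bar\Delta(u))$. Consider the set $E$ of triples satisfying
\begin{equation}\label{eq:E}
|x|\le\rho_0,\quad(u,w)\in W,\quad|v|\ge\sigma-e,\quad\ip v{\bar\Delta(u)}\ge\tfrac\sigma4|\bar\Delta(u)|,\quad\delta\ge\sigma_\psi-\eta .
\end{equation}
By quantifier elimination, $E$ is semialgebraic with complexity bounded in terms of $n$ and $k$. So it is a test set.

To bound $U(E)$ from below, fix $u\in B_t(b)$ and let $W_u$ be the section of $W$. Write $v=v_T+v_N$, where $v_T$ lies in the range of $D\bar\Phi_1(u)$ and $v_N$ is orthogonal to it. The matrix $D\bar\Phi_1(u)$ is within $C\rho_1$ of the inclusion $\RR^d\to\RR^n$, and $|\bar\Delta(u)|\le C\rho_1$. Hence the condition $w\in W_u$ defines a set of vectors $v_T$ of volume at least $c\vol(W_u)$, and for small $\rho_1$ they all satisfy $|v_T|\le0.1\sigma$. For each of them, the condition $\sigma-e\le|v|\le\sigma$ defines a spherical shell of vectors $v_N$ in dimension $n-d\ge1$, with thickness at least $e$ and inner radius at least $0.8\sigma$. Since $\bar\Delta\in\{0\}\times\RR^{n-d}$, we have $|\bar\Delta_N|\ge0.9|\bar\Delta|$. If the angle between $v_N$ and $\bar\Delta_N$ is at most $\pi/3$, then
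\[
\ip v{\bar\Delta}\ge(0.36-0.1)\,\sigma|\bar\Delta|\ge\tfrac\sigma4|\bar\Delta| .
\]
Thus a fixed fraction of the shell satisfies the fourth condition in \eqref{eq:E}. We conclude that $U(E)\ge c\vol(W)\,e\,\eta^\alpha\ge\eps$, so $E$ contains one of the triples of $(\MM_0,\psi_0)$. The hypotheses also imply that $\eps\le e$.

For this triple $x=\Phi_0(u)$. As $(\MM_1,\psi_1)$ fits the corresponding sample, there is $y\in\MM_1$ with
\[
|x+v-y|\le\sigma+\eps,\qquad\psi_1(y)\ge\psi_0(x)+\delta-\sigma_\psi\ge g_0(u)-\eta .
\]
Put $x'=\Phi_1(u)$, $v'=x+v-x'=v+\Delta(u)$ and $w'=D\Phi_1(u)^Tv'$. By \eqref{eq:E} and $t^k\le e$,
\[
|v'|^2\ge|v|^2+2\ip v{\Delta(u)}\ge\sigma^2+\tfrac\sigma2|\Delta(u)|-Ce,\qquad|w'-w|\le Ct^{k-1}\le C\sqrt e .
\]
Also $|v'|\le(\sigma+\tau)/2$, so \eqref{eq:fed} on $\MM_1$ yields
\begin{equation}\label{eq:pre}
4\gamma|y-x'|^2-2\ip{\Pi_{x'}v'}{y-x'}+\tfrac\sigma2|\Delta(u)|\le Ce .
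\end{equation}
The singular values of $D\Phi_1(u)$ are at least $1$, so $|\Pi_{x'}v'|\le|w'|\le C\sqrt{\rho_1}$. Hence $|y-x'|\le C\sqrt{\rho_1}$, and for small $\rho_1$ we can write $y=\Phi_1(u+z)$. This proves \eqref{eq:wit2}. Finally, $|y-x'|\ge|z|$, and
\[
2\ip{\Pi_{x'}v'}{y-x'}\le2\ip{w'}z+C\sqrt{\rho_1}\,|z|^2\le2\ip wz+3\gamma|z|^2+Ce
\]
for small $\rho_1$. Substituting in \eqref{eq:pre} gives \eqref{eq:wit1}.
\end{proof}

The fourth condition in \eqref{eq:E} selects the side of the tube on which the error in the manifold works in our favor. This matters, because for clean values the next bound on that error may exceed $\eps^{k/\nu}$.

\begin{prop}[Approximation of the domain]\label{prop:domain}
Every point of $\MM_0$ is within $C\eps^{2k/((d+2)k+2d)}$ of $\MM_1$.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:witness} with $q=0$, $e=s^2=t^k$ and $\eta=\rho_1$. Its hypothesis holds if $t^{d+k(d+2)/2}=C\eps$. By \eqref{eq:wit1}, every ball of radius $t$ in $B_{\rho_1}$ contains a point where $\frac\sigma2|\Delta|\le Ce+s^2/\gamma\le Ct^k$. Now use Lemma \ref{lem:poly}(a) with $H=t/\vartheta$, and \eqref{eq:center}.
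\end{proof}

In the next two proofs $\theta>0$ is a small constant, and the constants $C$ do not depend on it.

\begin{Lemma}\label{lem:ball}
There is a constant $C'$ such that if $B_{2h}(b)\subset B_{\rho_1}$ and $h^{\nu_0}\ge C'\eps$, then $B_h(b)$ contains a point where $f\le Ch^k$.
\end{Lemma}
\begin{proof}
Let $\Gamma$ be the maximum of $|\nabla g_1|$ over $B_{h/2}(b)$, attained at $u_*$, and let $A=\Gamma+h^{k-1}\le C$. By Lemma \ref{lem:poly}(b),
\begin{equation}\label{eq:hess}
|\nabla g_1|\le CA,\qquad|D^2g_1|\le CA/h\qquad\text{on }B_{2h}(b).
\end{equation}
Let $\bar g$ be the Taylor polynomial of degree $k-1$ of $g_1$ at $u_*$. We define $W$ by \eqref{eq:W} over the ball $B_t(u_*)$, with
\[
\lambda=\theta\max(1,h/A),\quad t=\theta h,\quad q=\lambda\nabla\bar g,\quad e=s^2=\lambda h^k,\quad\eta=h^k .
\]
Since $\theta\le\lambda\le\theta h^{2-k}$, we have $t^k\le e$ and $\lambda h^{k-1}\le s\le\sqrt\theta\,h$. On $B_t(u_*)$, \eqref{eq:hess} gives $|\nabla\bar g-\nabla g_1(u_*)|\le C\theta A\le A/2$. Consequently, on $W$,
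\begin{equation}\label{eq:length}
|q(u)|+s\ge\frac{\lambda A}2=\frac\theta2\max(A,h),\qquad|w|\le4\theta\max(A,h)+\sqrt\theta\,h\le\rho_1 .
\end{equation}
Each section $W_u$ is the $s$-neighborhood of a segment of length $|q(u)|$, so its volume is at least $cs^{d-1}(|q(u)|+s)$. Therefore, with $c_\theta>0$ depending on $\theta$,
\[
\vol(W)\,e\,\eta^\alpha\ge c_\theta\,h^d\cdot h^{k(d-1)/2}\,h\cdot h^k\cdot h^{\alpha k}=c_\theta h^{\nu_0},
\]
and Lemma \ref{lem:witness} provides $u,w,z$. We have $w=-\mu\lambda\nabla g_1(u)+\xi$, where $\mu\in[1,2]$ and $|\xi|\le s+C\lambda h^{k-1}\le Cs$. We substitute this in \eqref{eq:wit1}, use $2|\xi||z|\le\frac\gamma2|z|^2+Ce$, and divide by $2\mu\lambda$. The result is
\begin{equation}\label{eq:descent}
\ip{\nabla g_1(u)}z+\frac\gamma{8\lambda}|z|^2\le Ch^k .
\end{equation}
We claim that $|D^2g_1|\le C\theta/\lambda$ on the segment from $u$ to $u+z$. If $A\ge h$, then $\lambda=\theta$ and this is the bound of Lemma \ref{lem:chart}. If $A<h$, then $|z|\le C(|w|+s)\le C\sqrt\theta\,h\le h$. The segment then lies in $B_{2h}(b)$, and the claim is \eqref{eq:hess}. For small $\theta$, Taylor's formula and \eqref{eq:descent} now give $g_1(u+z)\le g_1(u)+Ch^k$. By \eqref{eq:wit2}, $f(u)\le Ch^k$.
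\end{proof}

On a curve, a nearly concave function decreases over a long interval on one side of a given point. This saves one power of $h$.

\begin{Lemma}\label{lem:curve}
Let $d=1$, $k\ge3$ and $K\ge1$. There is $C_K$ such that if $B_{2h}(b)\subset B_{\rho_1}$, $g_1''\le Kh$ on $B_h(b)$, and $h^\nu\ge C_K\eps$, then $B_h(b)$ contains a point where $f\le Ch^k$. The constant $C$ does not depend on $K$.
\end{Lemma}
\begin{proof}
Let $\Gamma$ and $u_*$ be as in the previous proof, and let $\eta=h^k$. Here $\theta$ may depend on $K$.

Suppose first that $\Gamma\le h^{k-1}$. We apply Lemma \ref{lem:witness} over $B_t(b)$ with $q=0$, $t=s=\theta h$ and $e=t^2$. This is allowed, since $\vol(W)e\eta^\alpha=c_\theta h^{4+\alpha k}\ge c_\theta h^\nu$. We get $|z|\le C\theta h$, so $u$ and $u+z$ lie in $B_{h/2}(b)$. Thus $g_1(u+z)\le g_1(u)+h^k$, and \eqref{eq:wit2} gives $f(u)\le2h^k$.

Suppose now that $\Gamma>h^{k-1}$. After a reflection we may assume that $g_1'(u_*)=\Gamma$. By \eqref{eq:hess}, we have $0\le g_1'\le C\Gamma$ on $B_{c_1h}(u_*)$ for some constant $c_1\le1/2$. Since $g_1'''$ is bounded, we also have $g_1'(u_*-l)\ge\Gamma-Khl-Cl^2$ for $0\le l\le\rho_0/2$. Put $R=c_2\max(h,\sqrt\Gamma)$, where $c_2=c_2(K)\le c_1$ is small. Using the first estimate if $\sqrt\Gamma\le h$ and the second otherwise, we get
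\begin{equation}\label{eq:mono}
g_1'\ge0\quad\text{on }[u_*-R,\ u_*+c_1h].
\end{equation}
We define $W$ over $B_t(u_*)$ with
\[
t=\theta^2h,\qquad q\equiv\theta R,\qquad s=0,\qquad e=\theta^2Rh^k/\Gamma .
\]
As $R/\Gamma\ge cc_2$, we have $t^k\le e$ for small $\theta$. Also $e\le\theta^2Rh\le\theta^2R^2/c_2$, and
\[
\vol(W)\,e\,\eta^\alpha=2\theta^5h^\nu R^2/\Gamma\ge2\theta^5c_2^2h^\nu .
\]
Lemma \ref{lem:witness} provides $u,w,z$ with $-2\theta R\le w\le-\theta R$. By \eqref{eq:wit1},
\[
|z|\le C\theta R/\sqrt{c_2},\qquad z\le\frac{Ce}{\theta R}=\frac{C\theta h^k}\Gamma\le C\theta h .
\]
For small $\theta$, both $u$ and $u+z$ lie in the interval of \eqref{eq:mono}. Hence $g_1(u+z)-g_1(u)\le C\Gamma\max(z,0)\le Ch^k$, and \eqref{eq:wit2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $(\MM_0,\psi_0)=(\MM,\psi)$ and $(\MM_1,\psi_1)=(\hM,\widehat\psi)$. By \eqref{eq:center}, it suffices to bound $|f(0)|$. Changing the signs of all values and of both functions preserves fitting and tight fitting.

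Suppose that $d\ge2$ or $k=2$, and let $h^{\nu}=C'\eps$. By Lemma \ref{lem:ball} and the change of signs, every ball of radius $h$ in $B_{h/\vartheta}$ contains a point where $f\le Ch^k$ and a point where $f\ge-Ch^k$. By continuity it contains a point where $|f|\le Ch^k$. Lemma \ref{lem:poly}(a) gives $|f(0)|\le Ch^k$.

Suppose that $d=1$ and $k\ge3$. Both pairs now fit tightly, and the properties of the common chart are symmetric in them. So Lemma \ref{lem:curve} also holds with their roles exchanged. We show by induction over $H=\rho_1/2,\rho_1/4,\dots$ that
\begin{equation}\label{eq:induct}
\sup_{B_H}|f|\le K_0H^k
\end{equation}
as long as $H^\nu\ge C''\eps$, for suitable constants $K_0$ and $C''$. For $H=\rho_1/2$ this holds if $K_0$ is large. Assume that it holds for $2H$. By Lemma \ref{lem:poly}(b), $|f''|\le CK_0H^{k-2}\le CK_0H$ on $B_H$. After a change of signs we may assume that $g_1''(0)\le0$, so that $g_1''\le CH$ on $B_H$. Thus both $g_0''$ and $g_1''$ are at most $Kh$ on $B_H$, where $h=\vartheta H$ and $K=K(K_0)$. If $C''$ is large in terms of $K$, then Lemma \ref{lem:curve} applies to $f$ and, with the roles exchanged, to $-f$. As above, we obtain $\sup_{B_H}|f|\le C_*H^k$, where $C_*$ does not depend on $K_0$. Choosing $K_0\ge C_*$ closes the induction. At the last scale, \eqref{eq:induct} gives $|f(0)|\le C\eps^{k/\nu}$.
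\end{proof}

\begin{remark}[Non-critical points]\label{rem:regular}
Let $d\ge2$ and $|\nabla\psi(p)|\ge\kappa>0$. The proof above and Lemma \ref{lem:poly}(b) show that $\nabla f(0)\to0$ as $\eps\to0$. So $A\ge\kappa/2$ in Lemma \ref{lem:ball} for balls near $0$, and \eqref{eq:length} improves the volume bound by a factor of order $1/h$. The error at $p$ is therefore at most $C_\kappa\eps^{k/(\nu-1)}$.
\end{remark}

\subsection{A Least-Squares Scheme for Centered Noise}
So far the noise in the values had to reach its bounds. We now replace this requirement with the usual assumption of regression.

\subsubsection*{Centered Noise Sampling Assumptions}
\begin{enumerate}
\item $(\MM,\psi)$ is admissible and $\MM\in\mathfrak M_j$, for a fixed $j\ge k$ on which the constants may depend.
\item The triples are independent and identically distributed in $\Omega_\MM$, and $\sigma_\psi>0$.
\item The law of $(x_i,v_i)$ is at least $a$ times the uniform law on $\MM\times B_\sigma$.
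\item $\mathbb E[\delta_i\mid x_i,v_i]=0$.
\end{enumerate}
We put
\[
\beta=d+2+\max\Big(2+\frac dk,\ \frac{2d}j\Big),\quad\ell=\Big(\frac{\log N}N\Big)^{1/\beta},\quad h=\ell^{1/k},\quad J=\Big\lceil\frac{c_*\log N}{\ell^{2}}\Big\rceil,
\]
where $c_*$ is a small constant. The scheme has three steps and uses two large constants, $K$ and $G$.

\subsubsection*{Step 1 - Finding The Thinnest Tube}
Choose $\hM\in\mathfrak M_j$ that minimizes $\widehat\sigma=\max_i\dist(r_i,\hM)$ up to $1/N$. The choice depends only on the locations. It can be made measurably, from a countable subfamily that is dense in the Hausdorff metric.

\subsubsection*{Step 2 - Keeping The Outermost Samples}
Keep the samples with $\dist(r_i,\hM)\ge\widehat\sigma-K\ell^2$, and put $\widehat r_i=P_{\hM}(r_i)$.

\subsubsection*{Step 3 - The Local Polynomial Fit}
Let $Z$ be a maximal $\ell^2$-separated subset of $\hM$. For $q\in Z$, consider the kept samples with $|\widehat r_i-q|\le2\sqrt d\,h$, and let $u_i=\Pi_q(\widehat r_i-q)\in T_q\hM\simeq\RR^d$. Partition $[-h,h]^d$ into $G^d$ equal cubes, and select the first $J$ samples whose $u_i$ lie in each cube. Let $p_q$ be the polynomial of degree at most $m$ that minimizes $\sum(p_q(u_i)-Y_i)^2$ over the selected samples. If some cube has fewer than $J$ samples, let $p_q=0$. Finally, set $\widetilde\psi(r)=p_q(0)$, where $q$ is a point of $Z$ nearest to $r$.

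\medskip
Step 3 is the second step of \cite{SAL}, with weights supported at the boundary of the noise tube. Taking equally many samples from each cube replaces the density and separation conditions imposed there.

\begin{Theorem}[Approximation order for centered noise]\label{thm:mls}
Let the Centered Noise Sampling Assumptions hold with $N$ large enough. Then $\|\widetilde\psi-\psi\|_{\MM,\infty}\le C\ell$ with probability at least $1-1/N$. In particular, the error is at most
\[
C\Big(\frac{\log N}N\Big)^{k/((d+4)k+d)}
\]
whenever $j\ge2dk/(d+2k)$. This holds for $j=k$ if $d\le2k$, and for $j=2k$ in every dimension.
\end{Theorem}
\begin{proof}
We have $\widehat\sigma\le\sigma+1/N$. Apply Remark \ref{rem:random} and Proposition \ref{prop:domain} with $j$ in place of $k$, and with all functions, values and $\sigma_\psi$ set to zero. Since $\beta\ge d+2+2d/j$, with probability at least $1-N^{-2}$ we get
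\begin{equation}\label{eq:pilot}
\dist(x,\hM)\le C\ell^2\qquad\text{for all }x\in\MM .
\end{equation}
Call a sample \emph{outer} if $|\Pi_{x_i}v_i|\le\ell$ and $|v_i|\ge\sigma-\ell^2$. Given a ball of radius $h/(4G)$ centered on $\MM$, a sample is outer and has its site in this ball with probability at least $ch^d\ell^{d+2}\ge c\ell^{-2}\log N/N$. We apply Chernoff's bound over an $h/(4G)$-net of $\MM$, taking $c_*$ small. With probability at least $1-N^{-2}$, every ball of radius $h/(2G)$ centered on $\MM$ then contains the sites of $J$ outer samples. We work on the intersection of these two events, which depend only on the pairs $(x_i,v_i)$.

\emph{Outer samples are kept.} For an outer sample, let $x'=P_{\hM}(x_i)$ and $v'=r_i-x'$. By \eqref{eq:pilot} and Lemma \ref{lem:chart}, we have $\big||v'|-\sigma\big|\le C\ell^2$ and $|\Pi_{x'}v'|\le C\ell$. So \eqref{eq:fed} gives, for every $y\in\hM$,
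\[
|r_i-y|^2\ge|v'|^2-C\ell|y-x'|+4\gamma|y-x'|^2\ge\sigma^2-C\ell^2 .
\]
Thus $\widehat\sigma\ge\sigma-C\ell^2$, and all outer samples are kept if $K$ is large.

\emph{Kept samples have accurate sites.} For a kept sample, apply \eqref{eq:fed} at $\widehat r_i$, with the normal vector $r_i-\widehat r_i$ and with $y=P_{\hM}(x_i)$. This gives
\[
(\sigma+C\ell^2)^2\ge|r_i-y|^2\ge(\sigma-C\ell^2)^2+4\gamma|y-\widehat r_i|^2 .
\]
Together with \eqref{eq:pilot}, we obtain
\begin{equation}\label{eq:site}
|x_i-\widehat r_i|\le C\ell=Ch^k .
\end{equation}

\emph{The fit is stable.} Let $p\in\MM$ and let $q\in Z$ be nearest to $p$, so that $|p-q|\le C\ell^2$. Let $\Phi_0$ be the chart of $\MM$ over $T_q\hM$ from Lemma \ref{lem:chart}, and let $g=\psi\circ\Phi_0$. If $b$ is the center of one of the $G^d$ cubes, then $|\varphi_0(b)|=o(h)$, and $J$ outer sites lie within $h/(2G)$ of $\Phi_0(b)$. By \eqref{eq:site} and $\ell=o(h)$, these samples are considered in Step 3 and their $u_i$ lie in that cube. So each cube supplies $J$ samples.

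By Markov's inequality for polynomials, we can fix $G=G(d,k)$ so that every polynomial $T$ of degree at most $m$ satisfies $|T|\ge\frac12\max_{[-h,h]^d}|T|$ throughout one of the cubes. Then $\sum T(u_i)^2\ge\frac J4\max|T|^2$. So the Gram matrix of the monomials in $u/h$ has smallest eigenvalue at least $cJ$. It follows that $p_q(0)=\sum a_iY_i$, where the sum has $G^dJ$ terms, $|a_i|\le C/J$, and $\sum a_iT(u_i)=T(0)$ for all such $T$.

\emph{The error.} Let $T$ be the Taylor polynomial of degree $m$ of $g$ at $0$. By \eqref{eq:site}, $\psi(x_i)=T(u_i)+\OO(\ell)$ for all selected samples. Also $T(0)=\psi(p)+\OO(\ell^2)$. Hence
\[
|\widetilde\psi(p)-\psi(p)|\le C\ell+\Big|\sum a_i\delta_i\Big| .
\]
The $a_i$ depend only on the locations. Given all pairs $(x_i,v_i)$, the $\delta_i$ are independent, centered and bounded. By Hoeffding's inequality, the last sum is at most $C\sqrt{\log N/J}\le C\ell$ except with probability $N^{-4}$. Since $\#Z\le C\ell^{-2d}\le CN^2$, a union bound completes the proof.
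\end{proof}

\section{Extremal Examples}\label{sec:examples}
The examples in this section share one mechanism: a sample of one function is turned into a sample of another by moving its site, without changing what is observed.

\subsection{A Function over a Flat Torus}
\begin{prop}\label{prop:flat}
Replace both $\MM$ and $\RR^n$ by $\RR^d/\mathbb Z^d$. There are smooth functions $\psi_+\ne\psi_-$ of arbitrarily small $C^k$ norm, and laws $Q_\pm\ge U/2$ with $\mathbb E[\delta\mid x,v]=0$, that give the same law of $(r,Y)$.
\end{prop}
\begin{proof}
Let $\psi_\pm(u)=\pm c\sin(2\pi lu_1)$, where $l\ge1/\sigma$ is an integer. Both functions take all values in $[-c,c]$ on every ball of radius $\sigma$. To define $Q_\pm$, draw $(x,v,\delta)$ from $U$ and toss a fair coin. On tails, keep $r=x+v$ and $\delta$, and move the site to a point $y\in B_\sigma(r)$ with $\psi_\pm(y)=\psi_\mp(x)$. For both signs, the observation is $(r,\psi_+(x)+\delta)$ or $(r,\psi_-(x)+\delta)$ with equal probabilities.
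\end{proof}
Thus the assumption $d<n$ cannot be dropped from Theorems \ref{thm:main} and \ref{thm:mls}.

\subsection{Approximation Order Near a Saddle Point}
From now on we fix any $\MM\in\mathfrak M_k$, a point $p\in\MM$ and the chart $\Phi=\Phi_p$. For $|u|,|z|\le\tau_0/2$ and $|v|\le\sigma$, Taylor's formula gives
\[
|\Phi(u)+v-\Phi(u+z)|^2\le|v|^2-2\ip{D\Phi(u)^Tv}z+C_1|z|^2
\]
with a constant $C_1$. We associate with $(u,v)$ the quantities
\[
\omega=\frac{D\Phi(u)^Tv}{C_1},\qquad e=\frac{\sigma^2-|v|^2}{C_1},\qquad R=\sqrt{|\omega|^2+e},\qquad S=B_R(\omega)\cap B_{\tau_0/2}.
\]
The set $S$ is convex and contains $0$, and for every $z\in S$ the point $\Phi(u+z)$ is a possible site for the location $\Phi(u)+v$. If $R'\le R$, then $B_R(\omega)$ contains $B_{R'}(R'\omega/R)$, which also contains $0$. Splitting $v$ into tangential and normal parts, as in Lemma \ref{lem:witness}, we see that
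\begin{equation}\label{eq:volume}
\vol\{v\in B_\sigma:\ \omega\in F,\ e\le s\}\le Cs\vol(F)
\end{equation}
for small $s$ and Borel sets $F$ in a small ball about $0$.

\begin{Theorem}[Sharpness of Theorem \ref{thm:main}]\label{thm:lower}
The following hold on every $\MM\in\mathfrak M_k$.
\begin{enumerate}
\item For every small $\eps$ there are admissible pairs $(\MM,\psi_0)$ and $(\MM,\psi_1)$ that fit the same data tightly, with $\|\psi_0-\psi_1\|_{\MM,\infty}\ge c\eps^{k/\nu}$.
\item For every large $N$ and every estimator, there are an admissible $\psi$ and a law $Q\ge U/2$ for which the error from $N$ independent samples is at least $cN^{-k/\nu}$ with probability at least $1/4$.
\end{enumerate}
If $d\ge2$, both statements are witnessed by $\psi_0$ and a local perturbation of it, where $\psi_0$ is any function with $\|\psi_0\|_k<L$ that has a critical point with indefinite Hessian. The constants then depend on $\psi_0$.
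\end{Theorem}
\begin{proof}
Let $\chi$ be a smooth function supported in $B_1$, with $0\le\chi\le1=\chi(0)$. Let $h$ be small and $\eta=c_0h^k$. We choose $g_0=\psi_0\circ\Phi$ and $b$ below, and define $\psi_1$ by
\[
g_1(u)=g_0(u)+\eta\,\chi\big((u-b)/h\big)
\]
in the chart and $\psi_1=\psi_0$ elsewhere. For small $c_0$, both functions are admissible.

Call a triple $(x,v,\delta)$ \emph{exposed} if the following three conditions hold:
\begin{itemize}
\item $x=\Phi(u)$ with $u\in B_h(b)$;
\item $|\delta|>\sigma_\psi-\eta$;
\item $g_0(u+z)-g_0(u)$ is less than $\eta$ for all $z\in S$, or greater than $-\eta$ for all $z\in S$.
\end{itemize}
If a triple is not exposed, then the sample that it produces under either function is also fit by the other. Indeed, if the first or second condition fails, we keep the site. Otherwise the third fails. Since $g_0\le g_1\le g_0+\eta$, the Intermediate Value Theorem then shows that on $u+S$ the function $g_1$ takes the value $g_0(u)$, and $g_0$ takes the value $g_1(u)$. We move the site accordingly. We claim that $g_0$ and $b$ can be chosen so that
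\begin{equation}\label{eq:exposed}
U(\text{exposed triples})\le Ch^\nu .
\end{equation}
The first two conditions contribute a factor $Ch^d\eta^\alpha$. It remains to bound, for fixed $u$, the volume of the vectors $v$ that satisfy the third.

\emph{The case $d\ge2$.} Let $p$ be a critical point of $\psi_0$ at which the form $\mathcal H(z)=\frac12D^2g_0(0)[z,z]$ is indefinite. For example, let $g_0$ be a small multiple of $u_1^2-u_2^2$ times a cutoff function. Let $b$ be $2h$ times a unit eigenvector of $\mathcal H$ with nonzero eigenvalue. Then $ch\le|\nabla g_0|\le Ch$ on $B_h(b)$. By symmetry, it suffices to treat the vectors $v$ for which $g_0(u+z)-g_0(u)<\eta$ on $S$.

We first show that $R\le Ch$. The cone $\{\mathcal H>0\}$ is open, nonempty and symmetric, so it meets every closed unit ball that contains $0$. By compactness, every such ball has a point where $\mathcal H\ge c$. If $R\ge\Lambda h$, it follows that $S$ contains a point $z$ with $|z|\le2\Lambda h$ and $\mathcal H(z)\ge c\Lambda^2h^2$. Then
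\[
g_0(u+z)-g_0(u)\ge(c\Lambda^2-C\Lambda)h^2-o(h^2),
\]
which exceeds $\eta$ for a large fixed $\Lambda$ and small $h$. Hence $R\le\Lambda h$.

Next, let $\Lambda_0$ be a bound for $|D^2g_0|$, and put $\xi=\nabla g_0(u)/(2\Lambda_0)$ and $\bar\eta=\eta/\Lambda_0$. For small $c_0$ we have $\bar\eta\le|\xi|^2$. Since
\[
g_0(u+z)-g_0(u)\ge\Lambda_0\big(2\ip\xi z-|z|^2\big),
\]
the left-hand side is at least $\eta$ on the ball with center $\xi$ and radius $R'=(|\xi|^2-\bar\eta)^{1/2}\ge|\xi|-\bar\eta/|\xi|$. This ball lies in $B_{Ch}$, so it is disjoint from $B_R(\omega)$. That is, $|\omega-\xi|>R+R'$. Let $\omega_\parallel=-\ip\omega\xi/|\xi|$, and let $\omega_\perp$ be the component of $\omega$ orthogonal to $\xi$. Squaring and using $|\omega|\le R$, we get $2|\xi|\omega_\parallel>2RR'-\bar\eta$, and so $R-\omega_\parallel\le C\eta/h$. Consequently,
\[
|\omega_\perp|^2+e=R^2-\omega_\parallel^2\le2R(R-\omega_\parallel)\le C\eta,\qquad|\omega_\parallel|\le Ch .
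\]
By \eqref{eq:volume}, these vectors $v$ have volume at most $Ch\eta^{(d+1)/2}$. This gives \eqref{eq:exposed}.

\emph{The case $d=1$, $k=2$.} Take $b=0$, and let $g_0$ be $7\eta\sin(u/h)$ times a fixed cutoff function. Then $|g_0|\le6\eta$ on $B_h$. If $R\ge\pi h$, then $S$ contains a full period and the triple is not exposed. By \eqref{eq:volume}, the remaining vectors $v$ have volume at most $Ch^3$. This gives \eqref{eq:exposed} with $\nu=4+2\alpha$.

\emph{The case $d=1$, $k\ge3$.} Take $b=0$ and $g_0(u)=c_0u$ near $0$. For an exposed triple, one of the points $z=\pm h^k$ lies outside $S$. So $e<z^2-2\omega z\le Ch^k$, and these vectors $v$ have volume at most $Ch^k$. This gives \eqref{eq:exposed} with $\nu=1+k+\alpha k$.

To prove statement 1, choose $h$ so that the bound in \eqref{eq:exposed} equals $\eps/2$. Applying Theorem \ref{thm:net} to $U$ conditioned on the triples that are not exposed, we find an $\eps$-filling set of such triples. Let the data consist of the samples that this set produces under $\psi_0$, together with those that it produces under $\psi_1$. Both functions fit these data tightly, and they differ by $\eta\ge c\eps^{k/\nu}$.

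To prove statement 2, choose $h$ so that the bound in \eqref{eq:exposed} equals $1/(4N)$. For $j=0,1$, let $P_j$ be the law of one sample under $U$ and $\psi_j$. Define $Q_j$ by drawing a triple from $U$ and tossing a fair coin. On tails, if the triple is not exposed, replace it by one that produces under $\psi_j$ the sample that the original produces under $\psi_{1-j}$. Taking the lexicographically first suitable site makes this rule measurable. Then $Q_j\ge U/2$, and the law of one sample under $Q_j$ and $\psi_j$ is within $1/(4N)$ of $(P_0+P_1)/2$ in total variation. So the two laws of $N$ samples are within $1/2$ of each other. Under one of them, any estimator has error at least $\eta/2$ with probability at least $1/4$.
\end{proof}

\begin{remark}
Let $\MM$ be smooth and connected, with $d\ge2$. A Morse function on $\MM$ without saddle points has exactly one minimum and one maximum, so $\MM$ is homeomorphic to a sphere by Reeb's theorem \cite{Mil}. On every other such manifold, the order $\eps^{k/\nu}$ is therefore sharp near every Morse function with $\|\psi\|_k<L$, although by Remark \ref{rem:regular} it is beaten at each non-critical point.
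\end{remark}

\subsection{Regression with Centered Noise}
\begin{Theorem}[Sharpness of Theorem \ref{thm:mls}]\label{thm:lowerc}
Fix $\MM\in\mathfrak M_j$. For every large $N$ and every estimator, there are a function and a law satisfying the Centered Noise Sampling Assumptions for which the error is at least $c(\log N/N)^{k/((d+4)k+d)}$ with probability at least $1/2$.
\end{Theorem}
\begin{proof}
Let $\eta=h^k$, let $\rho$ be a small constant, and take $T\ge ch^{-d}$ disjoint balls $B_h(b_l)\subset B_\rho$, $l=1,\dots,T$. Let $g_0$ be $c_0u_1$ times a cutoff function that equals $1$ on $B_{2\rho}$, and let
\[
g_l(u)=g_0(u)+c_0\eta\,\chi\big((u-b_l)/h\big).
\]
For small $c_0$, the corresponding functions $\psi_0,\dots,\psi_T$ on $\MM$ are admissible and bounded by $\sigma_\psi/4$. Any two of them differ by $c_0\eta$ in the maximum norm.

For each $(x,v)$ we define alternative sites $y_0,\dots,y_T$. Suppose that $x=\Phi(u)$ with $u\in B_\rho$, and that $R\ge2\eta$. Put $z_0=2\eta\omega/R$, so that $B_{2\eta}(z_0)\subset S$. With $\mathbf e_1$ the first coordinate vector, the function
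\[
s\mapsto g_l(u)+g_l(u+z_0-s\mathbf e_1)-g_0(u)-g_0(u+z_0)
\]
is non-negative at $s=0$ and non-positive at $s=2\eta$. Let $s_l$ be its first zero in $[0,2\eta]$, and put $y_l=\Phi(u+z_0-s_l\mathbf e_1)$. For all other $(x,v)$, put $y_l=x$. Then
\begin{equation}\label{eq:balance}
\psi_l(x)+\psi_l(y_l)=\psi_0(x)+\psi_0(y_0),
\end{equation}
except when $u\in B_h(b_l)$ and $R<2\eta$. By \eqref{eq:volume}, this exceptional set has uniform measure at most $Ch^d\eta^{d+2}$. On it, the two sides of \eqref{eq:balance} differ by at most $C\eta$.

Under hypothesis $l$, draw $(x,v)$ uniformly and put $r=x+v$. Let the true site be $x$ or $y_l$, with equal probabilities. Then draw $Y\in\{-\sigma_\psi/2,\sigma_\psi/2\}$ with mean equal to the value of $\psi_l$ at the true site. The Centered Noise Sampling Assumptions hold. Given $(x,v)$, the mean of $Y$ is half the left-hand side of \eqref{eq:balance}. Revealing $(x,v)$ can only increase the Kullback--Leibler divergence. Hence the laws $\mathbb P_l$ of $N$ samples satisfy
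\[
\mathrm{KL}(\mathbb P_l,\mathbb P_0)\le CN\,h^d\eta^{d+2}\cdot\eta^2=CN\eta^{d+4+d/k}.
\]
For $\eta=c(\log N/N)^{k/((d+4)k+d)}$ with $c$ small, this is at most $\frac1{16}\log T$. By Fano's inequality (see \cite[Chapter 2]{Tsy}), every rule for identifying $l\in\{1,\dots,T\}$ then fails under some hypothesis with probability at least $\frac{15}{16}-\frac{\log2}{\log T}\ge\frac12$. An estimator with error below $c_0\eta/2$ identifies $l$, and the theorem follows.
\end{proof}

\begin{remark}[The outermost samples are indispensable]
By \eqref{eq:fed}, the exceptional pairs in this proof satisfy $\dist(r,\MM)\ge\sigma-C\eta^2$. Fix a small $t>0$ and take $\eta=c\sqrt t$. If the values of the samples with $\dist(r_i,\MM)>\sigma-t$ are discarded, then all hypotheses give the same law for the remaining data. So a method that treats these samples as outliers has worst-case error at least $c\sqrt t$, however large $N$ is.
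\end{remark}

\begin{remark}
Two gaps remain. For $\eps$-filling samples, Theorems \ref{thm:main} and \ref{thm:lower} match up to constants, but for random samples they differ by a logarithmic factor. For centered noise, Theorems \ref{thm:mls} and \ref{thm:lowerc} match up to constants unless $k\le j<2dk/(d+2k)$, which requires $d>2k$. In that range we do not know the exact exponent.
\end{remark}

\end{document}
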